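\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theor}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Rr}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\Kk}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\NC}{\textsf{NC}}
\newcommand{\AC}{\textsf{AC}}
\newcommand{\Av}{\textsf{AA}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\out}{out}

\begin{document}

\title{{\em Cut Bounds}: Global Guarantees for\\ Pairwise Clustering with MRF Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel bound of Tang, Marin, Ben Ayed and Boykov lets an MRF solver decrease a joint energy $E=\Phi+R$, where $\Phi$ is a clustering criterion such as Normalized Cut and $R$ is a regularizer. It guarantees descent, but its fixed points can be arbitrarily far from optimal. We construct an auxiliary function whose error is controlled at {\em every} labeling. Let $\nu_{m+1}$ be the $(m+1)$-st smallest Laplacian eigenvalue and let $\rho(S)=(1+\eps)\Phi(S)/\nu_{m+1}$. For $n$ nodes and $K\le m$ labels, our function is the minimum of $nK^{O(m/\eps)}$ pairwise {\em cut bounds}. It exceeds $E(S)$ by at most $\rho(S)$ times the current energy. Hence, for any $R\ge0$ and any initialization, exact bound optimization approaches a factor $1/(1-\rho(S^*))$ of the global optimum $S^*$ at a geometric rate whenever $\rho(S^*)<1$. This factor and the exponential dependence on $m$ are both optimal, even for two labels and a submodular regularizer given by an oracle. Unary bounds cannot give such a result. For Normalized Cut with Potts and unary terms we also obtain a constant-factor algorithm for any $K$, provided each optimal segment has conductance at most $(\frac12-\eta)\nu_{m+1}$.
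\end{abstract}

\section{Introduction and Motivation}

Pairwise clustering criteria look for balanced segments, while Markov Random Field (MRF) potentials express priors such as edge alignment or agreement with user input. Tang, Marin, Ben Ayed and Boykov \cite{KC} proposed to minimize the sum of the two. They showed how any MRF solver can be used to decrease this sum. We study how close to the global minimum one can get with such a solver.

Let $\Omega$ be a set of $n$ nodes. A labeling $S=(S_p\,|\,p\in\Omega)$ with $K\ge2$ labels defines segments $S^k=\{p\,|\,S_p=k\}$. We identify sets with their indicator vectors and write $X'$ for the transpose. Let $A$ be a symmetric affinity matrix with degrees $d=A\one$, and let $D=diag(d)$. Average Association (\Av), Average Cut (\AC) and Normalized Cut (\NC) \cite{ShiMalik} all have the form
$$E_A(S)\;=\;-\sum_k \frac{{S^k}'MS^k}{w'S^k}$$
for the matrix $M$ and the weights $w$ in Table~\ref{tab:criteria}. We assume $w>0$ and put $W=diag(w)$.

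Approximation ratios require a fixed additive constant. Let $\lambda$ be the largest eigenvalue of $W^{-1/2}MW^{-1/2}$, so that $L:=\lambda W-M$ is positive semi-definite (p.s.d.). Define
$$\varphi(X):=\frac{X'LX}{w'X},\qquad \varphi(\emptyset):=+\infty,\qquad \Phi(S):=\sum_k\varphi(S^k).$$
Thus all $K$ segments must be non-empty, and on such labelings $\Phi=E_A+K\lambda$. For \NC{} with $A\ge0$, the number $\varphi(X)$ is the conductance $cut(X)/vol(X)$ and $\Phi$ is the usual normalized cut. The joint energy of \cite{KC} is, up to a constant,
\begin{equation}\label{eq:E}
E(S)\;=\;\Phi(S)+R(S),\qquad R(S)=\gamma\sum_{c}E_c(S_c)\;\ge\;0 .
\end{equation}
Unless stated otherwise, $R$ is an arbitrary non-negative function of the labeling. We denote the eigenvalues of $W^{-1/2}LW^{-1/2}$ by
$$0=\nu_1\le\nu_2\le\dots\le\nu_n .$$
Running times count arithmetic operations and treat the eigen decomposition as exact.

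\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
{\bf objective} & $M$ & $w$ & $\lambda$ for $A\ge0$ & $L$ for $A\ge0$\\\hline
\Av & $A$ & $\one$ & $\lambda_{\max}(A)$ & $\lambda I-A$\\\hline
\AC & $A-D$ & $\one$ & $0$ & $D-A$\\\hline
\NC & $A$ & $d$ & $1$ & $D-A$\\\hline
\end{tabular}
\caption{Pairwise clustering objectives in a common form.}\label{tab:criteria}
\end{table}

\subsection{Overview of the kernel bound}

A function is {\em auxiliary} for $E$ at the current labeling $S_t$ if it is at least $E$ everywhere and equals $E$ at $S_t$. Choose a {\em diagonal shift} $\delta$ that makes $\Kk=M+\delta W$ p.s.d. The main theorem of \cite[Theorem 2]{KC} states that the {\em kernel bound}
\begin{equation}\label{eq:kernel}
\sum_k\left(w\,\frac{{S^k_t}'\Kk S^k_t}{(w'S^k_t)^2}-\frac{2\,\Kk S^k_t}{w'S^k_t}\right)'S^k\;+\;R(S)\;+\;const
\end{equation}
is auxiliary for \eqref{eq:E}. Its clustering part is unary, that is, a sum of terms each depending on one label $S_p$. Minimizing \eqref{eq:kernel} gives $E(S_{t+1})\le E(S_t)$. The theorem does not limit the gap between the bound and the energy away from $S_t$, and so it says nothing about the quality of the final labeling.

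\subsection{Overview of cut improvement and spectral guarantees}\label{sec:overview}

Much more is known when $R=0$. Lang and Rao \cite{LR} and Andersen and Lang \cite{AL} improve a given two-way ratio cut by max-flow, linearizing the ratio as in Dinkelbach's method \cite{Dinkelbach}. The output of \cite{AL} competes with all cuts that overlap the input well. Chen, Orecchia and Tani \cite{COT} allow a fractional input. A suitable input can be found by enumerating vectors in the low eigenspace \cite{Kolla,ABS}. This combination is described in \cite[Sec.~4]{GS13} and \cite{AGS}.

Guruswami and Sinop round Lasserre relaxations by fixing the labels of a few seed nodes. They obtain the ratio $(1+\eps)/\min\{1,\nu_{m+1}\}$ for normalized cut and several $K$-way problems \cite{GS11}. For two-way ratio cuts of optimal value $\Phi^*$ they obtain $(1+\eps)/(1-\Phi^*/\nu_{m+1})$ \cite{GS13}. This is the earlier result closest to ours. For $K$ segments and large $\nu_{K+1}$, spectral clustering finds a partition close in volume to a given low-conductance partition \cite{PSZ,Sinop}.

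\subsection{Our approach summary}

\subsubsection{Motivation and Related work}

The guarantees in Section~\ref{sec:overview} do not extend to \eqref{eq:E} by themselves. A labeling that is close to the optimum in volume can have arbitrarily large $R$. Also, Dinkelbach's method treats one ratio, while \eqref{eq:E} is a sum of $K$ ratios and an unnormalized term. Later work on bound optimization, including the journal version of Kernel Cut \cite{KCj} and fractional programming for \NC{} \cite{FP}, guarantees monotone convergence. We are not aware of a global approximation guarantee for \eqref{eq:E} with the normalized cut term and a general regularizer.

We change the kernel bound in three ways. First, we bound only the truncated energy $\min\{E,E(S_t)\}$, which suffices for descent. Second, we keep the numerators $X'LX$ as pairwise terms and linearize only the effect of the denominators. No diagonal shift is then needed. Third, we replace the current segments by fractional {\em templates} and take the minimum over a precomputed family of them. Optimizing a family of bounds follows the pseudo-bound idea of \cite{PBO}, also used in \cite{KC}. Our family provably contains a good bound for every low-cut labeling.

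\subsubsection{Main contributions}

\begin{itemize}
\item Our main result is a {\em global bound} (Theorem~\ref{th:global}). For every symmetric $A$, every $R\ge 0$ and all labelings $S$, it satisfies
$$\min\{E(S),E(S_t)\}\;\le\;a(S)\;\le\;E(S)+(1+\eps)\frac{\Phi(S)}{\nu_{m+1}}\,E(S_t).$$
The left inequality gives the descent property of \cite{KC}. The right one gives a global approximation ratio (Corollary~\ref{cor:conv}). For $K=2$ and $R=0$ this ratio has the same form as in \cite{GS13}, and we claim no better ratio in that case. The new point is that it holds for any $K$ and any regularizer.
\item With a regularizer this ratio is optimal, and so is the exponential dependence on $m$ (Theorem~\ref{th:lower}). The lower bound is unconditional and applies to all algorithms that access $R$ by evaluation. We also show that pairwise terms are necessary (Proposition~\ref{prop:unary}).
\item For $K>2$, exact MRF solvers are generally not efficient. For Potts and unary regularizers we give an explicit algorithm whose ratio is independent of $K$ (Theorem~\ref{th:potts}). Its spectral condition concerns each segment separately rather than the sum $\Phi$.
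\end{itemize}

Section~\ref{sec:cut} introduces cut bounds and Section~\ref{sec:global} combines them into the global bound. Section~\ref{sec:potts} treats multi-label Potts models, and Section~\ref{sec:tight} discusses tightness. Longer proofs are in the Appendices. The paper is theoretical and reports no experiments.

\section{Cut Bounds}\label{sec:cut}

\subsection{Bound optimization with truncation}

Let $\tau=E(S_t)$ be finite. We may assume $\tau>0$, since otherwise $S_t$ is optimal. If $a\ge\min\{E,\tau\}$ everywhere, then
\begin{equation}\label{eq:descent}
a(S)<\tau\quad\Longrightarrow\quad E(S)\le a(S)<E(S_t).
\end{equation}
So an auxiliary function for $\min\{E,\tau\}$ drives descent just as one for $E$ does. It can be much smaller, because it need not follow $E$ on bad labelings.

\subsection{Cut Bounds for \Av, \AC, and \NC}

A {\em template} is a vector $f\in[0,1]^\Omega$, viewed as a soft guess of one segment. For $\tau>0$ and Boolean $X$ define
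\begin{equation}\label{eq:bf}
b_f(X)\;:=\;\frac{X'LX+\tau\,(\one-X)'Wf}{w'f},
\end{equation}
with $b_f\equiv\tau$ if $f=0$. The denominator does not depend on $X$. The unary term charges $X$ for the part of the template that it leaves out.

\begin{lem}[{\bf validity}]\label{lm:valid}
For all $f$ and $X$ we have $b_f(X)\ge\min\{\varphi(X),\tau\}$.
\end{lem}
\begin{proof}
If $f=0$ or $X=\emptyset$ then $b_f(X)=\tau$. Otherwise let $\theta=X'Wf/w'f\in[0,1]$. Since $f\le\one$, we have $X'LX=\varphi(X)\,w'X\ge\varphi(X)\,X'Wf$. Hence $b_f(X)\ge\theta\,\varphi(X)+(1-\theta)\,\tau$.
\end{proof}

\begin{defn}[{\bf matching}]
A template $f$ {\em $\rho$-matches} a non-empty set $X$ if
$$X'W(\one-f)\le\rho\,w'X\qquad\text{and}\qquad(\one-X)'Wf\le\rho\,w'X .$$
\end{defn}

\begin{lem}[{\bf slack}]\label{lm:slack}
If $f$ $\rho$-matches $X$, then $\min\{b_f(X),\tau\}\le\varphi(X)+\rho\tau$.
\end{lem}
\begin{proof}
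Put $v=w'X$, $c=X'LX$, $v_1=X'Wf\ge(1-\rho)v$ and $v_0=(\one-X)'Wf\le\rho v$. We may assume $\varphi(X)+\rho\tau<\tau$, that is, $c<\tau(1-\rho)v$. Then $\rho<1$ and $\tau v_1-c>0$. Therefore
$$\tau-b_f(X)=\frac{\tau v_1-c}{v_1+v_0}\;\ge\;\frac{\tau v_1-c}{v_1+\rho v}\;\ge\;\frac{\tau(1-\rho)v-c}{v}=\tau-\rho\tau-\varphi(X).$$
The second inequality holds because $(\tau x-c)/(x+\rho v)$ is non-decreasing in $x>0$.
\end{proof}

For a tuple of templates $F=(f^1,\dots,f^K)$, the {\em cut bound} is
\begin{equation}\label{eq:BF}
B_F(S)\;:=\;\sum_k b_{f^k}(S^k)\;+\;R(S).
\end{equation}

\begin{theor}[{\bf cut bound}]\label{th:cut}
For every $\tau>0$, every $F$ and every labeling $S$ we have $B_F(S)\ge\min\{E(S),\tau\}$. If $f^k$ $\rho_k$-matches $S^k$ for each $k$, then
$$\min\{B_F(S),\tau\}\;\le\;E(S)+\tau\sum_k\rho_k .$$
For $f^k=S_t^k$ and $\tau=E(S_t)$, the function $B_F$ is auxiliary for $\min\{E,\tau\}$ at $S_t$.
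\end{theor}
\begin{proof}
For non-negative numbers, $\min\{\sum_k x_k+r,\tau\}\le\sum_k\min\{x_k,\tau\}+r$. Take $r=R(S)$. With $x_k=\varphi(S^k)$, Lemma~\ref{lm:valid} gives the first claim. With $x_k=b_{f^k}(S^k)$, Lemma~\ref{lm:slack} gives the second. Finally, $b_X(X)=\varphi(X)$ for non-empty $X$.
\end{proof}

\subsection{Move-making algorithms}\label{sec:moves}

Theorem~\ref{th:cut} allows affinities of either sign. The signs matter only to the solver. Up to unary terms, $X'LX$ equals $\sum_{p<q}A_{pq}|X_p-X_q|$. For non-zero templates put $V_k=w'f^k$. Then \eqref{eq:BF} adds to $R$ some unary terms and the pairwise potentials
\begin{equation}\label{eq:star}
A_{pq}\left(\frac1{V_{S_p}}+\frac1{V_{S_q}}\right)[S_p\ne S_q].
\end{equation}
For $A\ge0$ these are multiples of a metric on the labels, so $\alpha$-expansion and $\alpha\beta$-swap \cite{BVZ} apply. By \eqref{eq:descent}, any move that brings $B_F$ below $\tau$ decreases $E$. If $K=2$, $A\ge0$ and $R$ is a submodular function of $S^1$, then $B_F$ is submodular and can be minimized exactly in polynomial time \cite{GLS}. For Potts and unary terms this takes one max-flow.

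\section{Seeds and Global Bounds}\label{sec:global}

A cut bound is accurate near its templates. This section constructs a small family of templates that is close to all labelings with small $\Phi$. Fix $m$ with $K\le m<n$ and $\nu_{m+1}>0$, and write $\|x\|_w^2=x'Wx$.

\subsection{From seeds to templates}

A set with small $\varphi$ is close to the span of the first $m$ eigenvectors. It can therefore be estimated from its values at $O(m)$ suitably chosen nodes. The next lemma is essentially the active regression theorem of Chen and Price \cite{CP}. Appendix A gives a short proof for completeness.

\begin{lem}[{\bf seeds}]\label{lm:seeds}
Let $0<\zeta\le1$ and $N=4m+\lceil20m/\zeta\rceil$. In polynomial time one can draw a random list of nodes $p_1,\dots,p_N$ and a linear map $\Gamma:\Rr^N\to\Rr^\Omega$ with the following property. For each fixed $X$, with probability at least $3/4$, the vector $y=\Gamma(X_{p_1},\dots,X_{p_N})$ satisfies
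$$\|X-y\|_w^2\;\le\;(1+\zeta)\,X'LX/\nu_{m+1}.$$
\end{lem}

Thresholding $y$ at $\frac12$ would give a template, but could increase the error by a factor of 4. The following conversion loses almost nothing. This is what makes our ratio sharp.

\begin{lem}[{\bf calibration}]\label{lm:calib}
Let $X$ be a non-empty set with $\|X-y\|_w^2\le\rho\,w'X$, and let $J=\lceil\zeta^{-2}\rceil$. For some $j\in\{1,\dots,J\}$, the template $f_p=\min\{1,(1+\zeta)^jy_p^2\}$ $(1+\zeta)\rho$-matches $X$.
\end{lem}
\begin{proof}
For $s\ge1$ let $f_p=\min\{1,sy_p^2\}$, $\miss(s)=X'W(\one-f)$ and $\out(s)=(\one-X)'Wf$. At every node,
$$f_p/s\le y_p^2\qquad\text{and}\qquad(1-1/s)(1-f_p)\le(1-y_p)^2 .$$
The second inequality is trivial if $f_p=1$. Otherwise the difference of its two sides is $(sy_p-1)^2/s$. Sum the first inequality outside $X$ and the second inside $X$, with weights $w_p$. With $e=\rho\,w'X$ this gives
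\begin{equation}\label{eq:trade}
(1-1/s)\miss(s)+(1/s)\out(s)\;\le\;e .
\end{equation}
Let $s_j=(1+\zeta)^j$. By \eqref{eq:trade}, $\out(s_0)\le e$. Suppose $\out(s_j)>e$ for some $j\le J$, and take the first such $j$. Then $\out(s_j)\le(1+\zeta)\out(s_{j-1})\le(1+\zeta)e$, and \eqref{eq:trade} gives $\miss(s_j)\le e$. If there is no such $j$, then $\out(s_J)\le e$. Moreover $s_J\ge1+J\zeta\ge1+1/\zeta$, so \eqref{eq:trade} gives $\miss(s_J)\le(1+\zeta)e$.
\end{proof}

All $K$ segments must be matched at once. We let different segments use different seed lists. The enumeration stays small because the segments are disjoint.

\begin{prop}[{\bf template family}]\label{prop:family}
Let $0<\eps\le1$. A randomized procedure with running time $K^{O(m/\eps)}\mathrm{poly}(n)$ outputs a family $\T$ of $nK^{O(m/\eps)}$ tuples such that, with probability at least $1-K^{-n}$, the following holds. For every labeling $S$ with non-empty segments there is $F\in\T$ in which each $f^k$ $\rho_k$-matches $S^k$, where
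$$\rho_k=(1+\eps)\,\varphi(S^k)/\nu_{m+1}.$$
\end{prop}
\begin{proof}
Put $\zeta=\eps/3$, so that $(1+\zeta)^2\le1+\eps$. One {\em batch} of tuples is built as follows. Make $T=\lceil\log_2(2K)\rceil$ independent draws from Lemma~\ref{lm:seeds}, with maps $\Gamma_1,\dots,\Gamma_T$. Enumerate all choices of indices $i_k\le T$ and $j_k\le J$ for $k=1,\dots,K$. Enumerate also all $N\times K$ Boolean matrices $Z$ with at most $4N$ ones, and let $Z^k$ denote the $k$-th column. For each choice output the tuple
$$f^k_p=\min\{1,(1+\zeta)^{j_k}(\Gamma_{i_k}Z^k)_p^2\}.$$
The number of matrices is
$$\sum_{l\le4N}\binom{NK}{l}\;\le\;K^{4N}\sum_l\binom{NK}{l}K^{-l}\;\le\;K^{4N}e^N .$$
Since $K\le m$, a batch has at most $(TJ)^KK^{4N}e^N=K^{O(m/\eps)}$ tuples.

Fix $S$. Let $N_k$ be the expected number of positions of one seed list that fall in $S^k$, so $\sum_kN_k=N$. Call a draw {\em good for $k$} if the estimate of Lemma~\ref{lm:seeds} holds for $X=S^k$ and at most $4N_k$ positions fall in $S^k$. By Markov's inequality, a draw is good for $k$ with probability at least $1/2$. Hence, with probability at least $1-K2^{-T}\ge1/2$, every $k$ has a good draw $i_k$. In that case let $Z^k$ list the values of $S^k$ on the seeds of draw $i_k$. The matrix $Z$ has at most $4N$ ones, so it is enumerated. Lemma~\ref{lm:calib} supplies indices $j_k$ that give the required matches.

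Let $\T$ be the union of $2n\lceil\log_2K\rceil$ independent batches. A fixed $S$ is missed with probability at most $K^{-2n}$, and there are at most $K^n$ labelings.
\end{proof}

\subsection{Global Bounds for \Av, \AC, and \NC}

The family $\T$ depends neither on the regularizer nor on the current labeling. It is computed once.

\begin{theor}[{\bf global bound}]\label{th:global}
Let $A$ be any symmetric affinity matrix, and consider any clustering term in Table~\ref{tab:criteria} with $w>0$. Let $K\le m<n$, $\nu_{m+1}>0$ and $0<\eps\le1$. Define
$$a_\tau(S):=\min\Big\{\tau,\;\min_{F\in\T}B_F(S)\Big\},\qquad \rho(S):=(1+\eps)\frac{\Phi(S)}{\nu_{m+1}},$$
where $\T$ is the family of $nK^{O(m/\eps)}$ tuples from Proposition~\ref{prop:family}. With probability at least $1-K^{-n}$, simultaneously for all $R\ge0$, all $\tau>0$ and all labelings $S$,
\begin{equation}\label{eq:main}
\min\{E(S),\tau\}\;\le\;a_\tau(S)\;\le\;E(S)+\rho(S)\,\tau .
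\end{equation}
In particular, for $\tau=E(S_t)$ the function $a_\tau$ is auxiliary for $\min\{E,\tau\}$ at $S_t$.
\end{theor}
\begin{proof}
The left inequality is the first claim of Theorem~\ref{th:cut}. The right one is trivial if $S$ has an empty segment. Otherwise take the tuple given by Proposition~\ref{prop:family} and apply the second claim of Theorem~\ref{th:cut}, noting that $\sum_k\rho_k=\rho(S)$. For $\tau=E(S_t)$, the left inequality and $a_\tau\le\tau$ give $a_\tau(S_t)=\tau$.
\end{proof}

One more solver call lets us include the kernel bound \eqref{eq:kernel} in the minimum defining $a_\tau$. This preserves \eqref{eq:main} and makes $a_\tau$ pointwise no larger than the kernel bound.

\begin{algorithm}[h]
\caption{Global bound optimization}\label{alg:global}
\KwIn{template family $\T$; any labeling $S_0$ with non-empty segments}
\For{$t=0,1,2,\dots$}{
Set $\tau:=E(S_t)$\;
For each $F\in\T$ find a minimizer $S_F$ of the cut bound $B_F$\;
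Let $S_{t+1}$ be the labeling of lowest energy among $S_t$ and all $S_F$\;
}
\end{algorithm}

\begin{coro}[{\bf global convergence}]\label{cor:conv}
Assume \eqref{eq:main}. For every labeling $S$ with $\rho(S)<1$, Algorithm~\ref{alg:global} satisfies
$$E(S_t)\;\le\;\frac{E(S)}{1-\rho(S)}+\rho(S)^t\,E(S_0).$$
If iteration $t$ does not decrease the energy, then $E(S_t)\le E(S)/(1-\rho(S))$.
\end{coro}
\begin{proof}
We claim $E(S_{t+1})\le a_\tau(S)$. This is clear if $a_\tau(S)=\tau$. Otherwise $a_\tau(S)=B_F(S)<\tau$ for some $F$, and \eqref{eq:descent} gives $E(S_F)\le B_F(S_F)\le B_F(S)$. Thus $E(S_{t+1})\le E(S)+\rho(S)E(S_t)$, and both statements follow.
\end{proof}

For $K=2$, $A\ge0$ and submodular $R$, an iteration takes $2^{O(m/\eps)}\mathrm{poly}(n)$ time and evaluations of $R$, by Section~\ref{sec:moves}. Note that $\rho(S)$ involves only the clustering term. For example, take $\eps=1$ and suppose that a global minimizer has $\Phi(S^*)\le\nu_{m+1}/22$. Then every fixed point is within $10\%$ of the optimum, however large $R(S^*)$ is and however small $\nu_{m+1}$ is.

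\section{Optimization for Multi-label Potts Models}\label{sec:potts}

For $K>2$, minimizing a cut bound exactly is NP-hard in general. This section gives an explicit approximation algorithm for \NC{} and \AC{} with $A\ge0$ and
\begin{equation}\label{eq:potts}
R(S)=\sum_p\psi_p(S_p)+\sum_{p<q}g_{pq}[S_p\ne S_q],\qquad\psi,g\ge0 .
\end{equation}
The Potts graph $g$ may be unrelated to $A$.

Given non-zero templates $F$, put $V_k=w'f^k$ and $c^k_{pq}=A_{pq}/V_k+g_{pq}/2$. Relax each label $S_p$ to a probability vector $x_p=(x_p^1,\dots,x_p^K)$, as in Kleinberg and Tardos \cite{KT} and Chekuri and Ene \cite{CE}. We turn the unary penalties of \eqref{eq:bf} into one constraint per segment:
\begin{equation}\label{eq:LP}
\min_x\;G(x):=\sum_{p,k}\psi_p(k)x_p^k+\sum_{p<q}\sum_kc^k_{pq}|x_p^k-x_q^k|
\quad\text{s.t.}\quad{x^k}'Wf^k\ge(\tfrac12+\eta)V_k\;\;\text{for all }k.
\end{equation}
This is a linear program. On labelings, $G(S)=\sum_k{S^k}'LS^k/V_k+R(S)$.

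Rounding \eqref{eq:LP} raises two difficulties. The weights $c^k_{pq}$ can differ greatly between labels. Also, every segment must keep a fixed share of its volume, and not just in expectation. Appendix B handles both, using the fact that the weights $c^k_{pq}$ are ordered in the same way on all edges.

\begin{lem}[{\bf rounding}]\label{lm:round}
Let $0<\eta<\frac12$. Any feasible solution $x$ of \eqref{eq:LP} can be rounded in polynomial time to a random labeling $\hat S$ such that $\Ex\,G(\hat S)\le24\,G(x)/\eta$ and, with certainty, $w'\hat S^k\ge\eta V_k$ for all $k$.
\end{lem}

\begin{theor}[{\bf constant factor for any $K$}]\label{th:potts}
Consider \NC{} or \AC{} with $A\ge0$ and regularizer \eqref{eq:potts}. Let $K\le m<n$, $\nu_{m+1}>0$ and $0<\eta<\frac12$. A randomized algorithm with running time $K^{O(m/\eta)}\mathrm{poly}(n)$ finds, with probability at least $1/2$, a labeling $\hat S$ with
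$$E(\hat S)\;\le\;O(\eta^{-2})\cdot\min\Big\{E(S)\;:\;\max_k\varphi(S^k)\le(\tfrac12-\eta)\,\nu_{m+1}\Big\}.$$
The implied constant is absolute.
\end{theor}
\begin{proof}
Build $\T$ with $\eps=\eta$, and let $\eta_1=\eta/2$. For every $F\in\T$ with non-zero templates, solve \eqref{eq:LP} with parameter $\eta_1$. Round the solution if the program is feasible. Return the labeling of lowest energy.

Let $S$ attain the minimum in the statement, and assume the event of Proposition~\ref{prop:family}. Since $(1+\eta)(\frac12-\eta)\le\frac12-\eta_1$, there is $F\in\T$ in which each $f^k$ $(\frac12-\eta_1)$-matches $S^k$. Thus
$${S^k}'Wf^k\ge(\tfrac12+\eta_1)\,w'S^k,\qquad(\one-S^k)'Wf^k\le(\tfrac12-\eta_1)\,w'S^k .$$
The two left sides add up to $V_k$. Hence $S$ is feasible for \eqref{eq:LP}. Also $V_k\ge w'S^k/2$, which gives $G(S)\le2E(S)$. By Lemma~\ref{lm:round}, the labeling rounded from this program has $E(\hat S)\le G(\hat S)/\eta_1$. So $\Ex\,E(\hat S)\le48\,\eta_1^{-2}E(S)$. By Markov's inequality, four times this value is exceeded with probability at most $1/4$. The family $\T$ fails with probability at most $K^{-n}\le1/4$.
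\end{proof}

\section{Tightness Analysis}\label{sec:tight}

Theorem~\ref{th:global} asks more of the solver than the kernel bound does. It uses pairwise terms, and it uses exponentially many bounds in $m$. This section shows that both costs are necessary and that the resulting ratio is optimal. All examples use \NC{} with $K=2$ and $A\ge0$.

\subsection{Limitations of unary bounds}

\begin{prop}[{\bf unary bounds}]\label{prop:unary}
For integers $q>16$ and $h\ge1$, let $R=0$ and $\tau=1/(2q)$. There are a p.s.d. affinity matrix on $n=4qh$ nodes with $\min E=0$, and a set of $2^h$ labelings, such that:
\begin{enumerate}
\item[(i)] the global bound with $m=2$ and $\eps=1$, which uses $O(n)$ cut bounds, is at most $16\tau/q$ at all of them;
\item[(ii)] any unary function $b\ge\min\{E,\tau\}$ is smaller than $\tau$ at no more than one of them;
\item[(iii)] each of them has positive energy and is a fixed point of the kernel bound, for every admissible shift $\delta$.
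\end{enumerate}
\end{prop}
\begin{proof}
Split the nodes into two groups of size $N=2qh$. Split each group into $h$ blocks, and each block into $q$ pairs. With $\mu=1/q$, let
$$A_{pp'}=\tfrac{1-\mu}{2}\,[p,p'\text{ in the same pair}]+\tfrac{\mu}{N}\,[p,p'\text{ in the same group}],$$
including $p=p'$. All degrees are $1$. The eigenvalues of $A$ are $1$ (twice), $1-\mu$ and $0$. Hence $\nu_3=\mu$, and the admissible shifts are $\delta\ge0$. Labeling the nodes by their group gives $E=0$.

For a word $\sigma\in\{1,\dots,q\}^h$, obtain $S_\sigma$ from this labeling by flipping pair $\sigma_i$ in block $i$ of both groups, for every $i$. Both segments have volume $N$. The cut is positive and at most $4\mu h$, so $0<E(S_\sigma)\le4/q^2$ and $\rho(S_\sigma)\le8/q$. Now \eqref{eq:main} gives (i).

At most $2^hq^{h/2}$ words differ from a given word in fewer than $h/2$ positions. Greedy selection therefore gives at least $(\sqrt q/2)^h\ge2^h$ words, any two of which differ in at least $h/2$ positions. For two such words, $S_\sigma$ and $S_{\sigma'}$ disagree on at least $2h$ pairs. Let $P$ follow $S_\sigma$ on the first node of every pair and $S_{\sigma'}$ on the second, and let $Q$ do the opposite. Both have segments of volume $N$ and cut at least $(1-\mu)h$. Thus $E(P),E(Q)\ge(1-\mu)/q\ge\tau$. For unary $b$ we get $b(S_\sigma)+b(S_{\sigma'})=b(P)+b(Q)\ge2\tau$, which proves (ii).

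At $S_t=S_\sigma$, the first term inside the brackets of \eqref{eq:kernel} is the same for both labels. The entry $(\Kk S_t^k)_p$ is at least $1-\mu$ for the current label of $p$ and at most $\mu$ for the other label. So $S_t$ is the unique minimizer of \eqref{eq:kernel}, which proves (iii).
\end{proof}

In this example Algorithm~\ref{alg:global} reaches the optimum in one iteration from any start, since $\rho(S^*)=0$.

\subsection{Optimality of the ratio and of the number of bounds}

The next result is not restricted to bound optimization. The algorithm knows $A$, has unlimited computing time, and learns $R$ by evaluating it at labelings of its choice.

\begin{theor}[{\bf lower bound}]\label{th:lower}
Consider either of the following cases, with fixed $\rho$ and $c$:
\begin{enumerate}
\item[(a)] $0<\rho<1$, \ $1\le c<1/(1-\rho)$, \ and $m=2$;
\item[(b)] any $\rho>0$, \ any $c\ge1$, \ and $m=n-1$.
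\end{enumerate}
There is $\kappa>0$ such that, for all large $n$, there are a matrix $A\ge0$ on $n$ nodes and a distribution over non-negative submodular regularizers with the following properties. Every global minimizer $S^*$ satisfies $\Phi(S^*)\le\rho\,\nu_{m+1}$. Yet any randomized algorithm making at most $e^{\kappa n}$ evaluations of $R$ finds a labeling with $E(S)\le c\,E(S^*)$ with probability at most $e^{-\kappa n}$.
\end{theor}
\begin{proof}
See Appendix C.
\end{proof}

Minimizing $R$ plus a known submodular function takes polynomially many evaluations of $R$ \cite{GLS}. So the theorem also covers every scheme based on submodular bounds. Case (a) and Corollary~\ref{cor:conv} show that $1/(1-\Phi(S^*)/\nu_{m+1})$ is the exact approximability threshold in this model. In particular, no constant ratio is possible under the condition $\Phi(S^*)\le\nu_{m+1}$ alone. Case (b) rules out $2^{o(m)}\mathrm{poly}(n)$ solver calls for any constant ratio, however small $\Phi(S^*)/\nu_{m+1}$ is.

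We do not know whether the base $K$ and the factor $1/\eps$ in the exponent are necessary. We have not tried to optimize the constant in Theorem~\ref{th:potts}.

\renewcommand{\theequation}{A-\arabic{equation}}\setcounter{equation}{0}
\section*{APPENDIX A (proof of {\em Seeds} Lemma~\ref{lm:seeds})}

Let the columns of the $n\times m$ matrix $U$ be orthonormal eigenvectors of $W^{-1/2}LW^{-1/2}$ for $\nu_1,\dots,\nu_m$. Let $u_p\in\Rr^m$ be its rows, so $\sum_pu_pu_p'=I$. Put $x=W^{1/2}X$, $\beta^*=U'x$ and $r=x-U\beta^*$. Since $L$ is p.s.d.,
\begin{equation}\label{eq:resid}
\|r\|^2\le X'LX/\nu_{m+1}.
\end{equation}

{\bf The first $4m$ seeds:} We construct random weights $s_p\ge0$, supported on at most $4m$ nodes, with
\begin{equation}\label{eq:bss}
\sum_ps_pu_pu_p'\succeq I\qquad\text{and}\qquad\Ex\,s_p\le4\;\text{ for all }p.
\end{equation}
We use the lower barrier of Batson, Spielman and Srivastava \cite{BSS}, with random selection as in \cite{LS,CP}. Maintain a matrix $C$ and a number $\ell$ with $C\succ\ell I$ and $\tr(C-\ell I)^{-1}=\frac12$. Start from $C=0$ and $\ell=-2m$.

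The invariant implies $C\succeq(\ell+2)I$. So $Q=(C-(\ell+1)I)^{-1}$ is positive definite; denote its eigenvalues by $1/z_i$. Then $\sum_i1/(z_i+1)=\frac12$. Put
$$\Delta=\tr Q-\tfrac12=\sum_i\frac1{z_i(z_i+1)},\qquad\gamma_p=\frac{u_p'Q^2u_p}{\Delta}-u_p'Qu_p .$$
By the Cauchy--Schwarz inequality,
$$\Delta^2\;\le\;\sum_i\frac1{z_i+1}\;\sum_i\frac1{z_i^2(z_i+1)}\;=\;\tfrac12(\tr Q^2-\Delta).$$
Hence $\tr Q^2/\Delta\ge1+\Delta$, and $\sum_p\gamma_p=\tr Q^2/\Delta-\tr Q\ge\frac12$.

Choose $p$ with probability proportional to $\max\{\gamma_p,0\}$. Add $1/\gamma_p$ to its weight, add $u_pu_p'/\gamma_p$ to $C$, and increase $\ell$ by one. By the Sherman--Morrison formula the new trace is
$$\tr Q-\frac{u_p'Q^2u_p}{\gamma_p+u_p'Qu_p}=\tr Q-\Delta=\tfrac12,$$
so the invariant is preserved. The expected weight added to any given node is at most $1/\sum_q\max\{\gamma_q,0\}\le2$. After $4m$ steps $\ell=2m$. Dividing the weights by $2m$ gives \eqref{eq:bss}.

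Let $\beta_0$ minimize $\sum_ps_p(x_p-u_p'\beta)^2$. Then $U(\beta_0-\beta^*)$ is the projection of $r$ onto the range of $U$ in the $s$-weighted semi-norm. By \eqref{eq:bss},
$$\|\beta_0-\beta^*\|^2\le\sum_ps_p\big(u_p'(\beta_0-\beta^*)\big)^2\le\sum_ps_pr_p^2 .$$
So $\tilde r=x-U\beta_0$ satisfies $\Ex\|\tilde r\|^2=\|r\|^2+\Ex\|\beta_0-\beta^*\|^2\le5\|r\|^2$.

{\bf The remaining seeds:} Draw $N_1=\lceil20m/\zeta\rceil$ independent nodes $q_i$ with probabilities $\pi_p=\|u_p\|^2/m$. Put
$$\beta_1=\beta_0+\frac1{N_1}\sum_i\frac{u_{q_i}\tilde r_{q_i}}{\pi_{q_i}},\qquad y=W^{-1/2}U\beta_1 .$$
The seeds and weights do not depend on $X$, and $y$ is linear in the values of $X$ at the seeds. Given $\beta_0$, the mean of $\beta_1$ is $\beta_0+U'\tilde r=\beta^*$ and its total variance is at most $(m/N_1)\|\tilde r\|^2$. Therefore $\Ex\|\beta_1-\beta^*\|^2\le\zeta\|r\|^2/4$. Finally, $\|X-y\|_w^2=\|r\|^2+\|\beta_1-\beta^*\|^2$. Markov's inequality and \eqref{eq:resid} complete the proof. \qed

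\renewcommand{\theequation}{B-\arabic{equation}}\setcounter{equation}{0}
\section*{APPENDIX B (proof of {\em Rounding} Lemma~\ref{lm:round})}

Number the labels so that $V_1\le\dots\le V_K$. Then $c^1_{pq}\ge\dots\ge c^K_{pq}\ge0$ for every pair. When the pair is fixed, we write $c^k$ for $c^k_{pq}$.

{\bf Sharpening:} Let $\chi$ be the continuous function that equals $0$ below $\frac{1-\eta}2$, equals $1$ above $\frac{1+\eta}2$, and is linear in between. For a non-negative vector $z\in\Rr^K$ put
$$t^k=1-\sum_{l<k}z^l,\qquad\tilde z^k=\chi(t^k)-\chi(t^{k+1}).$$
If $z$ is a probability vector, then so is $\tilde z$, and $\tilde z\le z/\eta$. If in addition $z^k\ge\frac{1+\eta}2$, then $t^k\ge\frac{1+\eta}2$ and $t^{k+1}\le\frac{1-\eta}2$, so $\tilde z^k=1$.

Varying $z^l$ does not affect $\tilde z^k$ for $k<l$. For $k\ge l$, apart from finitely many values of $z^l$, the derivatives $\partial\tilde z^k/\partial z^l$ are the consecutive differences of the sequence
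$$0,\;\dot\chi(t^{l+1}),\;\dots,\;\dot\chi(t^{K+1}),$$
where $\dot\chi$ is the derivative of $\chi$. Since $t^k$ is monotone in $k$, this sequence equals $1/\eta$ on one contiguous block (possibly empty) and $0$ elsewhere. Hence $\sum_kc^k|\partial\tilde z^k/\partial z^l|\le2c^l/\eta$. Let $y_p=\tilde x_p$. Changing $x_p$ into $x_q$ one coordinate at a time gives
\begin{equation}\label{eq:lip}
\sum_kc^k|y_p^k-y_q^k|\;\le\;\frac2\eta\sum_kc^k|x_p^k-x_q^k| .
\end{equation}

{\bf Assigning labels:} Let $r_p^k=\sum_{l\ge k}y_p^l$. Draw independent uniform numbers $\theta_1,\dots,\theta_K\in(0,1]$. In round $k=1,\dots,K$, give label $k$ to every unlabeled node $p$ with
$$\theta_k>\big(r_p^{k+1}/r_p^k\big)^2 .$$
A node with $r_p^{k+1}=0$ is labeled by the end of round $k$. So the ratios used are well defined, and all nodes receive a label. Node $p$ reaches round $k$ with probability $(r_p^k)^2$. It gets label $k$ with probability
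$$(r_p^k)^2-(r_p^{k+1})^2\le2y_p^k\le2x_p^k/\eta .$$
This bounds the unary part of $G$.

{\bf Pairwise terms:} Fix $p,q$ and let $\Delta^k=|y_p^k-y_q^k|$. Say that round $k$ {\em separates} them if both reach it and exactly one gets label $k$. The other then gets a later label, so the pair costs at most $2c^k$. If no round separates them, the pair costs nothing.

For a given $k$ assume, by symmetry, that $r_p^k\le r_q^k$. We may also assume $r_p^k>0$, since otherwise $p$ never reaches round $k$. Both nodes reach round $k$ with probability at most $(r_p^k)^2$. Recall that $r^{k+1}/r^k=1-y^k/r^k$ and that $|a^2-b^2|\le2|a-b|$ on $[0,1]$. So round $k$ separates them with probability at most
$$2(r_p^k)^2\left|\frac{y_p^k}{r_p^k}-\frac{y_q^k}{r_q^k}\right|
\;\le\;2(r_p^k)^2\left(\frac{\Delta^k}{r_q^k}+\frac{y_p^k\,(r_q^k-r_p^k)}{r_p^k\,r_q^k}\right)
\;\le\;2\Delta^k+2(y_p^k+y_q^k)\sum_{l<k}\Delta^l .$$
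Multiply by $2c^k$ and sum over $k$. Since $c^k\le c^l$ for $l<k$ and $\sum_k(y_p^k+y_q^k)=2$, the expected cost of the pair is at most $12\sum_kc^k\Delta^k$. Together with \eqref{eq:lip}, this proves $\Ex\,G(\hat S)\le24\,G(x)/\eta$.

{\bf Volumes:} Let $Y^k=\{p\,|\,x_p^k\ge\frac{1+\eta}2\}$. Each $p\in Y^k$ has $y_p^k=1$ and so gets label $k$ with certainty. Put $\omega={Y^k}'Wf^k/V_k$. The constraint in \eqref{eq:LP} gives $\omega+(1-\omega)\frac{1+\eta}2\ge\frac12+\eta$, so $\omega\ge\eta$. Thus $w'\hat S^k\ge{Y^k}'Wf^k\ge\eta V_k$. \qed

\renewcommand{\theequation}{C-\arabic{equation}}\setcounter{equation}{0}
\section*{APPENDIX C (proof of {\em Lower Bound} Theorem~\ref{th:lower})}

We hide a good segment in a truncated partition matroid, a device of Goemans et al.\ \cite{GHIM} and Svitkina and Fleischer \cite{SF}. The graph is designed so that the clustering term excludes small segments, while only two eigenvalues vanish in case (a).

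{\bf Parameters:} In case (a), choose $h\in(1-\rho,1/c)$ and then $\mu\in(0,1)$ with $h+\mu<1/c$. In case (b), choose $h\in(0,1/c)$ and $\mu=0$. Put $\sigma=\xi/h+\mu(1-h)$. Choose $\xi\in(0,h)$ so small that
\begin{equation}\label{eq:par}
c\,(h+\xi+\sigma)<\frac1{1+\xi},
\end{equation}
and also $\sigma<\rho\mu$ in case (a), or $\sigma<\rho$ in case (b). This is possible because these strict inequalities hold at $\xi=0$.

{\bf The graph:} Let $\Omega=C\cup\{j,z\}$ with $|C|=N=n-2$. Set
$$A_{pq}=(1-\mu)[p=q]+\mu/N\quad(p,q\in C),\qquad A_{jz}=A_{zj}=\xi N,\qquad A_{zz}=N^2,$$
and let all other entries be zero. Nodes of $C$ have degree $1$. On $C$ the normalized Laplacian has eigenvalue $0$ once and $\mu$ with multiplicity $N-1$. On $\{j,z\}$ its eigenvalues are $0$ and $1+\xi/(N+\xi)$. So $\nu_3=\mu$ in case (a) and $\nu_n>1$ in case (b). In both cases $\sigma<\rho\,\nu_{m+1}$.

{\bf The regularizers:} Let $\alpha=\lceil\xi^2N\rceil$ and $\beta=\lceil(h+\xi)\alpha\rceil$. Let $H$ be a uniformly random subset of $C$ of size $\lfloor hN\rfloor$. For large $N$ we have $\beta<\alpha\le|H|$. Writing $Y=S^1\cap C$, define
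\begin{align*}
R_0(S)&=\tfrac1\alpha\min\{\alpha,\;|Y|\}+[j\notin S^1]+[z\in S^1],\\
R_H(S)&=\tfrac1\alpha\min\big\{\alpha,\;\min\{\beta,|Y\cap H|\}+|Y\setminus H|\big\}+[j\notin S^1]+[z\in S^1].
\end{align*}
Each is a scaled matroid rank function plus unary terms. Hence each is non-negative and submodular. Let $E_0$ and $E_H$ be the corresponding energies.

Call $S$ {\em large} if $j\in S^1$, $z\notin S^1$ and $|Y|\ge\alpha$. If $S$ is not large, then both energies are at least $1/(1+\xi)$. Indeed, either a unary penalty is paid, or the edge $jz$ is cut and $|Y|<\xi^2N$. In the latter case $\varphi(S^1)\ge\xi N/(\xi N+\xi^2N)$. If $S$ is large, then $R_0(S)=1$ and $R_H(S)\ge\beta/\alpha$. In particular,
\begin{equation}\label{eq:null}
E_0(S)\ge1/(1+\xi)\quad\text{for all }S.
\end{equation}

{\bf The hidden solution:} Let $S_H$ be the labeling with first segment $H\cup\{j\}$. Its cut is $\xi N+\mu|H|(N-|H|)/N$, and its second segment has volume at least $N^2$. As $N\to\infty$,
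$$\Phi(S_H)\to\frac{\xi+\mu h(1-h)}{\xi+h}<\sigma,\qquad R_H(S_H)=\frac\beta\alpha\to h+\xi .$$
By \eqref{eq:par}, for large $N$ every minimizer $S^*$ of $E_H$ satisfies
\begin{equation}\label{eq:plant}
c\,E_H(S^*)\le c\,E_H(S_H)<1/(1+\xi).
\end{equation}
Hence $S^*$ is large, and $R_H(S^*)\ge R_H(S_H)$. It follows that $\Phi(S^*)\le\Phi(S_H)<\rho\,\nu_{m+1}$, as claimed.

{\bf Indistinguishability:} Fix $S$ independently of $H$. Choose $Y_0\subseteq C$ of size $\alpha$ with $Y_0\subseteq Y$ or $Y_0\supseteq Y$. Suppose $|Y_0\cap H|\le\beta$. If $Y\subseteq Y_0$, then both rank functions equal $|Y|$. If $Y\supseteq Y_0$, then both equal $\alpha$, by monotonicity. Hoeffding's inequality for sampling without replacement \cite{Hoeffding} states that $|Y_0\cap H|$ exceeds its mean by $\xi\alpha$ or more with probability at most $e^{-2\xi^2\alpha}$. The mean is at most $h\alpha$. Therefore
$$\Pr[R_H(S)\ne R_0(S)]\le\Pr[\,|Y_0\cap H|>\beta\,]\le e^{-2\xi^4N}.$$

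Fix the random bits of the algorithm and run it with $R_0$. It evaluates at most $e^{\kappa n}$ labelings and outputs one more. Except with probability $(e^{\kappa n}+1)e^{-2\xi^4N}$ over $H$, the functions $R_H$ and $R_0$ agree on all of these. In that event the algorithm returns the same labeling $S$ when run with $R_H$. By \eqref{eq:null} and \eqref{eq:plant}, $E_H(S)=E_0(S)>c\,E_H(S^*)$. For $\kappa=\xi^4/2$ and large $n$, the exceptional probability is at most $e^{-\kappa n}$. Averaging over the random bits completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{KC} M.~Tang, D.~Marin, I.~Ben Ayed, and Y.~Boykov, ``Kernel Cuts: MRF meets kernel \& spectral clustering,'' arXiv:1506.07439.
\bibitem{ShiMalik} J.~Shi and J.~Malik, ``Normalized cuts and image segmentation,'' \emph{IEEE Trans. PAMI}, 22(8), 2000.
\bibitem{LR} K.~Lang and S.~Rao, ``A flow-based method for improving the expansion or conductance of graph cuts,'' in \emph{IPCO}, 2004.
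\bibitem{AL} R.~Andersen and K.~Lang, ``An algorithm for improving graph partitions,'' in \emph{SODA}, 2008.
\bibitem{Dinkelbach} W.~Dinkelbach, ``On nonlinear fractional programming,'' \emph{Management Science}, 13(7), 1967.
\bibitem{COT} A.~Chen, L.~Orecchia, and E.~Tani, ``Submodular hypergraph partitioning: metric relaxations and fast algorithms via an improved cut-matching game,'' arXiv:2301.08920.
\bibitem{Kolla} A.~Kolla, ``Spectral algorithms for unique games,'' in \emph{CCC}, 2010.
\bibitem{ABS} S.~Arora, B.~Barak, and D.~Steurer, ``Subexponential algorithms for unique games and related problems,'' in \emph{FOCS}, 2010.
\bibitem{GS13} V.~Guruswami and A.~K.~Sinop, ``Approximating non-uniform sparsest cut via generalized spectra,'' in \emph{SODA}, 2013, arXiv:1112.4109.
\bibitem{AGS} S.~Arora, R.~Ge, and A.~K.~Sinop, ``Towards a better approximation for sparsest cut?'' in \emph{FOCS}, 2013, arXiv:1304.3365.
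\bibitem{GS11} V.~Guruswami and A.~K.~Sinop, ``Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives,'' arXiv:1104.4746.
\bibitem{PSZ} R.~Peng, H.~Sun, and L.~Zanetti, ``Partitioning well-clustered graphs: spectral clustering works!'' \emph{SIAM J. Comput.}, 46(2), 2017.
\bibitem{Sinop} A.~K.~Sinop, ``How to round subspaces: a new spectral clustering algorithm,'' in \emph{SODA}, 2016, arXiv:1503.00827.
\bibitem{KCj} M.~Tang, D.~Marin, I.~Ben Ayed, and Y.~Boykov, ``Kernel Cuts: kernel and spectral clustering meet regularization,'' \emph{IJCV}, 127, 2019.
\bibitem{FP} Y.~Chen, B.~Huang, L.~Zhao, C.~Ding, and K.~Shen, ``Normalized cuts and data clustering via matrix fractional programming,'' arXiv:2610.36616.
\bibitem{PBO} M.~Tang, I.~Ben Ayed, and Y.~Boykov, ``Pseudo-bound optimization for binary energies,'' in \emph{ECCV}, 2014.
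\bibitem{BVZ} Y.~Boykov, O.~Veksler, and R.~Zabih, ``Fast approximate energy minimization via graph cuts,'' \emph{IEEE Trans. PAMI}, 23(11), 2001.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{CP} X.~Chen and E.~Price, ``Active regression via linear-sample sparsification,'' in \emph{COLT}, 2019, arXiv:1711.10051.
\bibitem{KT} J.~Kleinberg and \'E.~Tardos, ``Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields,'' \emph{J. ACM}, 49(5), 2002.
\bibitem{CE} C.~Chekuri and A.~Ene, ``Submodular cost allocation problem and applications,'' in \emph{ICALP}, 2011, arXiv:1105.2040.
\bibitem{BSS} J.~Batson, D.~Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, 41(6), 2012.
\bibitem{LS} Y.~T.~Lee and H.~Sun, ``Constructing linear-sized spectral sparsification in almost-linear time,'' in \emph{FOCS}, 2015.
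\bibitem{GHIM} M.~Goemans, N.~Harvey, S.~Iwata, and V.~Mirrokni, ``Approximating submodular functions everywhere,'' in \emph{SODA}, 2009.
\bibitem{SF} Z.~Svitkina and L.~Fleischer, ``Submodular approximation: sampling-based algorithms and lower bounds,'' \emph{SIAM J. Comput.}, 40(6), 2011, arXiv:0805.1071.
\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\end{thebibliography}

\end{document}
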